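\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{Ass}{Assumption}
\renewcommand{\theAss}{\Alph{Ass}}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A short proof of the properties of the closed form kernel estimator
of a determinantal point process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: Gouri\'eroux and Lu (2025) identify the correlation
kernel of a Determinantal Point Process (DPP) in closed form, and obtain an
estimator that is strongly consistent, asymptotically normal and exponentially
concentrated. We give a short proof of these results. Centering the data deletes
the diagonal of the kernel, so that covariances and third central moments become
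monomials in its entries. This identifies the kernel and gives one error bound
that holds on every sample. No local smoothness argument is needed, the constants
are explicit, and the bound also covers zero entries outside the first row.

\section{Introduction}

A DPP on $\{1,\dots,d\}$ is a random subset whose inclusion probabilities are the
principal minors of a matrix, its correlation kernel. The likelihood is not
concave and is hard to maximize \citep{BMRU,CP}, which has motivated estimators
based on moments. The first, due to \citet{UBMR}, finds the signs of the entries
from a cycle basis of an estimated graph. \citet{GL}, henceforth GL, observed that
no graph is needed if one row of the kernel has no zero. Their main result is a
closed form expression of the kernel (their Proposition 3), together with the
strong consistency, asymptotic normality and large deviation bound of its sample
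counterpart (their Propositions 4, 5 and 7).

This note proves these four statements from two observations: $i)$ the five-term
expression from which GL read the sign of an entry is a third central moment;
$ii)$ this moment is a positive multiple of the entry, so the estimated sign can
be wrong only when the entry is as small as the sampling error, up to a constant.
To bound the estimation error, we therefore never have to show that the signs are
right. The only results quoted are the strong law of large numbers, the central
limit theorem with Slutsky's lemma, and Hoeffding's inequality.

Section 2 fixes the model and the assumptions. Section 3 treats identification,
and Section 4 estimation. Section 5 says what has been simplified and what has
been borrowed, and Section 6 concludes. The Appendix converts our deviation bound
into the form in which GL state theirs.

\section{The DPP model}

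Let $d\ge2$ and let $X=(X_1,\dots,X_d)\in\{0,1\}^d$ be the indicator vector of the
random set. It follows a DPP with real symmetric kernel $K_0$ if:
\begin{equation}\label{model}
\E\Big[\prod_{i\in s}X_i\Big]=\det (K_0)_s,\qquad \forall s\subseteq\{1,\dots,d\},
\end{equation}
where $(K_0)_s$ is the principal submatrix indexed by $s$, and the empty
determinant is $1$. We use two assumptions, which are Assumptions 3 and 1 of GL,
respectively.

\begin{Ass}\label{row}
The first row of $K_0$ has no zero entry.
\end{Ass}
\begin{Ass}\label{full}
The matrix $K_0$ has no zero entry.
\end{Ass}

Assumption \ref{row} is maintained throughout. The stronger Assumption \ref{full}
is used only where it is mentioned.

If $D$ is a sign matrix, that is, a diagonal matrix with diagonal entries $\pm1$,
then $DK_0D$ has the same principal minors as $K_0$. The choice
$D_{ii}=\sgn (K_0)_{1i}$ gives a matrix $K=DK_0D$ that satisfies \eqref{model} and
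has a positive first row. This is the pseudo-true kernel of GL, which they denote
by $K_0^*$. We put $a=\min_{j>1}K_{1j}$. Since
$K_{1j}^2\le K_{11}K_{jj}\le1$, we have $0<a\le1$.

\section{Identification}

By \eqref{model}, $K_{ii}=\E[X_i]$. Define the centered variables, their products
and the central moments by:
\[
Y_i=X_i-K_{ii},\qquad Y_s=\prod_{i\in s}Y_i,\qquad m_s=\E[Y_s].
\]
We write $m_{ij}$ for $m_{\{i,j\}}$, and so on, and we set $\sgn 0=0$. Let
$\mathcal S$ consist of the singletons, the pairs, and the triples that contain
$1$. It has $N=d^2-d+1$ members.

\begin{prop}\label{ident}
We have:
\begin{equation}\label{monomial}
m_{ij}=-K_{ij}^2\quad(i<j),\qquad m_{1ij}=2K_{1i}K_{1j}K_{ij}\quad(1<i<j).
\end{equation}
Thus $K$, whose first row is positive, is identified by:
\begin{equation}\label{closed}
K_{ii}=\E[X_i],\qquad |K_{ij}|=\sqrt{-m_{ij}},\qquad \sgn K_{ij}=\sgn m_{1ij}.
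\end{equation}
\end{prop}

\begin{proof}
For $Z=\operatorname{diag}(z_1,\dots,z_d)$, eq.~\eqref{model} and the
multilinearity of the determinant give:
\[
\E\Big[\prod_{i\in s}(X_i+z_i)\Big]
=\sum_{u\subseteq s}\det K_u\prod_{i\in s\setminus u}z_i=\det(K+Z)_s .
\]
Take $z_i=-K_{ii}$. Then $m_s$ is the determinant of $K_s$ with its diagonal set
to zero. The only permutations that contribute are the transposition if $|s|=2$,
and the two $3$-cycles if $|s|=3$. This is \eqref{monomial}, and \eqref{closed}
follows because $K_{1i}K_{1j}>0$.
\end{proof}

These are the formulas of Proposition 3 of GL. Indeed, for any distribution of
$X$, with means $\mu_i$ and central moments $m_s$, expanding $X_1X_iX_j$ around
the means gives:
\begin{equation}\label{raw}
m_{1ij}=\Prob[X_1=X_i=X_j=1]-\mu_1\mu_i\mu_j-\mu_1m_{ij}-\mu_im_{1j}-\mu_jm_{1i}.
\end{equation}
With $\mu_i=K_{ii}$ and $-m_{ij}=K_{ij}^2$, the right hand side is the expression
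whose sign they take.

\begin{coro}\label{set}
A real symmetric matrix $K'$ such that $\det K'_s=\det(K_0)_s$ for all
$s\in\mathcal S$ is of the form $DK_0D$, for a sign matrix $D$.
\end{coro}

\begin{proof}
The proof of \eqref{monomial} uses only symmetry and these minors, so it applies
to $K'$. Hence the first row of $K'$ has no zero. Once this row is made positive
by a sign matrix, \eqref{closed} shows that the resulting matrix is $K$.
\end{proof}

\section{Statistical inference}

\subsection{The estimator and its error}

Let $(X_{t,1},\dots,X_{t,d})$, $t=1,\dots,T$, be independent copies of $X$. A bar
denotes an average over this sample, and
\[
\hat m_s=\frac1T\sum_{t=1}^T\prod_{i\in s}(X_{t,i}-\bar X_i)
\]
is the sample central moment. The estimator is the symmetric matrix $\hat K$ with
entries:
\begin{equation}\label{estimator}
\hat K_{ii}=\bar X_i,\qquad \hat K_{ij}=\sigma_{ij}r_{ij}\quad(i<j),
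\end{equation}
where $r_{ij}=\sqrt{\max(0,-\hat m_{ij})}$, $\sigma_{1j}=1$, and
$\sigma_{ij}=\sgn\hat m_{1ij}$ for $1<i<j$. By \eqref{raw}, applied to the
empirical distribution, this is the estimator of GL, up to conventions on
degenerate samples that are settled in Remark \ref{conv}.

Write $|M|_\infty=\max_{i,j}|M_{ij}|$, and measure the sampling error by:
\[
\delta=\max_{s\in\mathcal S}|\bar Y_s-m_s| .
\]
Each $\bar Y_s$ is an average of i.i.d.\ variables in $[-1,1]$ with mean $m_s$.

\begin{prop}\label{key}
For every sample, $|\hat K-K|_\infty\le2\sqrt\delta+4\delta/a^2$.
\end{prop}

\begin{proof}
On the diagonal, the error is $|\bar Y_i|\le\delta$. For $s\in\mathcal S$, the
products averaged in $\hat m_s$ and in $\bar Y_s$ have at most three factors, all
in $[-1,1]$, and corresponding factors differ by $|\bar Y_i|\le\delta$. Hence
$|\hat m_s-\bar Y_s|\le3\delta$, and $|\hat m_s-m_s|\le4\delta$. For $i<j$, write:
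\begin{equation}\label{split}
\hat K_{ij}-K_{ij}
=\sigma_{ij}\big(r_{ij}-|K_{ij}|\big)+\big(\sigma_{ij}-\sgn K_{ij}\big)|K_{ij}| .
\end{equation}
The first term is at most $2\sqrt\delta$ in absolute value, since by
\eqref{monomial}:
\[
\big(r_{ij}-|K_{ij}|\big)^2\le|r_{ij}^2-K_{ij}^2|\le|\hat m_{ij}-m_{ij}|\le4\delta .
\]
The second term is zero unless $i>1$ and $\sgn\hat m_{1ij}\ne\sgn m_{1ij}$. In
that case, again by \eqref{monomial}, its absolute value is at most:
\[
2|K_{ij}|\le\frac{|m_{1ij}|}{a^2}\le\frac{|\hat m_{1ij}-m_{1ij}|}{a^2}
\le\frac{4\delta}{a^2}. \qedhere
\]
\end{proof}

\subsection{Consistency, large deviation and normality}

\begin{prop}\label{main}
\leavevmode
\begin{itemize}
\item[$i)$] Almost surely, $\hat K\to K$ as $T\to\infty$. In particular, if
$i<j$ and $K_{ij}\neq0$, then almost surely $\sgn\hat K_{ij}=\sgn K_{ij}$ and
$\hat m_{ij}<0$ for all large $T$.
\item[$ii)$] For all $\epsilon>0$ and $T\ge1$:
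\begin{equation}\label{deviation}
\Prob\big[|\hat K-K|_\infty>\epsilon\big]\le2Ne^{-T\eta^2/2},
\qquad\text{where }\eta=\min\Big(\frac{\epsilon^2}{16},\frac{a^2\epsilon}{8}\Big).
\end{equation}
\item[$iii)$] Under Assumption \ref{full}, $\sqrt T(\hat K-K)$ converges in
distribution to a centered Gaussian matrix. Its entries have the same covariances
as the variables $W_{ii}=Y_i$ and $W_{ij}=-Y_iY_j/(2K_{ij})$, $i\ne j$.
\end{itemize}
\end{prop}

\begin{proof}
$i)$ By the strong law, $\delta\to0$ almost surely, and Proposition \ref{key}
applies. The second statement follows, as $\hat K_{ij}\ne0$ requires
$\hat m_{ij}<0$.

$ii)$ By Proposition \ref{key}, an error larger than $\epsilon$ requires
$\delta>\eta$. The inequality of \citet{Hoeffding} states that an average of $T$
i.i.d.\ variables in $[-1,1]$ differs from its mean by more than $\eta$ with
probability at most $2e^{-T\eta^2/2}$. Sum over the $N$ averages $\bar Y_s$.

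$iii)$ We have $\hat K_{ii}-K_{ii}=\bar Y_i$. For $i<j$, part $i)$ shows that,
almost surely for all large $T$, $\hat K_{ij}+K_{ij}\neq0$ and
$\hat K_{ij}^2=-\hat m_{ij}=\bar Y_i\bar Y_j-\bar Y_{ij}$. Subtracting
$K_{ij}^2=-m_{ij}$ gives:
\[
\sqrt T(\hat K_{ij}-K_{ij})
=\frac{-\sqrt T(\bar Y_{ij}-m_{ij})+(\sqrt T\,\bar Y_i)\bar Y_j}{\hat K_{ij}+K_{ij}} .
\]
By the central limit theorem, the variables $\sqrt T(\bar Y_s-m_s)$ converge
jointly to a centered Gaussian vector with the covariances of the $Y_s$. Moreover
$m_i=0$, $\bar Y_j\to0$, and the denominator tends to $2K_{ij}$. Slutsky's lemma
completes the proof.
\end{proof}

\begin{rem}\label{conv}
GL give two versions of the estimator. That of their Section 5.1 is undefined if a
sample covariance is positive or a sign statistic is zero, and equals $\hat K$
otherwise. In particular, it equals $\hat K$ when $\hat K$ has no zero entry. That
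of their Section 6.2 also uses the truncated values $r_{ij}^2$ inside the sign
statistic. With a zero sign read as a zero entry, it equals $\hat K$ when all
$\hat K_{1j}$, $j>1$, are positive. So the first version under Assumption
\ref{full}, and the second under Assumption \ref{row}, coincide with $\hat K$
whenever $|\hat K-K|_\infty\le\epsilon_0$, where
$\epsilon_0=\frac12\min_{i,j}|K_{ij}|$ and $\epsilon_0=a/2$, respectively.
Proposition \ref{main} therefore holds for them too, with $\eta$ computed from
$\min(\epsilon,\epsilon_0)$ and an undefined value counted as a failure.
\end{rem}

Parts $i)$ and $iii)$ thus give Propositions 4 and 5 of GL, as well as the
consistency stated in their Section 6.2. Their Proposition 7 concerns the distance
to the identified set,
$\rho(K_0,\hat K)=\min_D|DK_0D-\hat K|_\infty$, where $D$ ranges over the sign
matrices. This distance is at most $|\hat K-K|_\infty$, so part $ii)$ applies to
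it (see the Appendix).

\section{Comparison with the literature}

\subsection{The proof of Gouri\'eroux and Lu}

The normalization by the first row, the identification formulas and the estimator
are due to GL. They derive the formulas by expanding a full $3\times3$ determinant
and solving for $K_{ij}$. That calculation is already short, and we claim no saving
in length for this step alone. The gain from centering is that all later steps
deal with the monomials \eqref{monomial}.

The simplification lies in the statistical part. GL regard the estimator as a
function of $N$ inclusion frequencies, and rely on its regularity in a
neighborhood of the true value, where the radicands stay positive and the signs
stay fixed. They then use the delta method for normality, and a modulus of
continuity with Bernoulli large deviations for the tail bound. No such
neighborhood exists if an entry is zero, and they discuss that case separately,
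leaving the proof of consistency to the reader. Proposition \ref{key} replaces the
neighborhood, the modulus of continuity and the separate case, while a difference
of two squares replaces the delta method. The threshold $\eta$ and the limiting
covariance, which GL leave unspecified, come out of the same lines.

\subsection{Other related work}

The closest finite sample analysis is Lemma 1 and Theorem 1 of \citet{UBMR}, from
whom we take the scheme of a deterministic bound followed by Hoeffding's
inequality. They allow any pattern of zeros, but need a known lower bound $\alpha$
on the magnitudes of the nonzero off-diagonal entries, and they first show that
the graph and the signs of a cycle basis are recovered exactly. Under Assumption
\ref{full}, their rate can be read from \eqref{split}. With
$\alpha=\min_{i<j}|K_{ij}|$, the first term is at most
$|r_{ij}^2-K_{ij}^2|/|K_{ij}|\le4\delta/\alpha$, and the second vanishes if
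$4\delta<2\alpha^3$. Hence \eqref{deviation} also holds with
$\eta=\min(\alpha\epsilon,\alpha^3)/4$, and a sample of order
$(\alpha^{-2}\epsilon^{-2}+\alpha^{-6})\ln d$ suffices, without knowing $\alpha$.

The algebra in Section 3 is classical. The multilinear expansion is standard for
DPPs, see e.g.\ the proof of Lemma 1 in \citet{Brunel}. Eq.~\eqref{monomial} is
the case of orders 2 and 3 of the relation between cumulants and sums over cycles
\citep{LS,SZ}. Corollary \ref{set} is also known; see \citet{Stouffer} and
\citet{RKT}. Finally, the idea that a wrong sign costs no more than the estimation
error is the usual argument for plug-in classifiers \citep[Theorem 2.2]{DGL}. Our
contribution is to combine these facts into Proposition \ref{key}.

\section{Concluding remarks}

The closed form estimator of a DPP kernel is built from sample means, sample
covariances and the signs of sample third central moments. In this form, its
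consistency and concentration follow from one inequality, and its normality from
one further identity. We have not tried to optimize the exponent in
\eqref{deviation}, and we do not claim that it is sharp.

\appendix
\section{The entropy form of the deviation bound}

GL assume that the eigenvalues of $K_0$ lie in $(0,1)$, so that
$\pi_s=\det K_s\in(0,1)$ for $s\in\mathcal S$. Fix $\epsilon>0$, and let:
\[
p_T=\Prob[\rho(K_0,\hat K)>\epsilon],\qquad
H(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.
\]
Their Proposition 7 states that, for some $q>0$ and all $T$:
\begin{equation}\label{entropy}
p_T\le2\sum_{s\in\mathcal S}e^{-TH(q,\pi_s)} .
\end{equation}
This is trivial if $q$ equals one of the $\pi_s$, so we prove it with all the
exponents $H(q,\pi_s)$ positive.

By Proposition \ref{main} and Remark \ref{conv}, there is $c>0$ such that
$p_T\le2Ne^{-cT}$ for all $T$, for each version of the estimator. Since $p_T\le1$
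and $2N\le2^N$, we get:
\[
p_T\le p_T^{1/N}\le2e^{-cT/N}.
\]
Choose $q\in(0,1)$ different from every $\pi_s$, and so close to $\pi_{\{1\}}$
that $H(q,\pi_{\{1\}})\le c/N$. Then \eqref{entropy} holds, and all its exponents
are positive.

\begin{rem}
The derivation of \eqref{entropy} in GL bounds $\Prob[|\hat\pi-\pi|>q]$ by
$2e^{-TH(q,\pi)}$, where $\hat\pi$ is the sample frequency of an event of
probability $\pi$. This step needs a correction: for $\pi=1/2$, $T=3$ and $q=0.1$,
the probability is $1$ and the bound is below $0.7$. The exponents in Chernoff's
inequality are $H(\pi\pm q,\pi)$, which lead to:
\[
p_T\le\sum_{s\in\mathcal S}\big(e^{-TH(\pi_s+q,\pi_s)}+e^{-TH(\pi_s-q,\pi_s)}\big).
\]
This form also follows from $p_T\le2Ne^{-cT}$, by taking $q>0$ so small that all
$2N$ exponents are at most $c$.
\end{rem}

\end{document}
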